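# Prime imsets: all linear identities between the likelihoods of chain graph models

Claude

*Autonomous unpublished manuscript*

This paper determines all linear identities between the maximized log-likelihoods of a wide class of discrete models. The class contains DAG models, undirected and bidirected graph models, classic (LWF) chain graph models, multivariate regression chain graph models and hierarchical log-linear models. The result yields an extension of the standard imset to all these models. It also shows that no smaller linear representation of their likelihood exists.

The questions and earlier work are described in Section 1. Section 2 introduces the models and states the main theorem, which is proved in Section 3. Its consequences for learning are drawn in Section 4.

## 1 Two questions about likelihood

Studený [17, Chapter 8] showed that the usual quality criteria for an acyclic directed graph $G$ and a database $\mathbf D$ have the form
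$$\mathcal Q(G,\mathbf D)=s(\mathbf D)-\langle t_{\mathbf D},u_G\rangle .$$
The standard imset $u_G$ and the data vector $t_{\mathbf D}$ are both indexed by sets of variables. This formula became the basis of the polyhedral approach to learning [18]. The chapter leads to two questions.

- It proposes to carry the method over to more general models. What should then replace $u_G$ and $t_{\mathbf D}$?
- It recalls Whittaker's observation [20] that different pairs of undirected graphs may have the same deviance difference, and explains it for decomposable models (Remarks 8.2 and 8.14 there). What are all the coincidences of this kind?

Both questions ask for the linear relations between maximized log-likelihoods, viewed as functions of the data. Some relations are familiar, because a model that splits into smaller ones can be fitted piece by piece. The answer given here is that there are no others:

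> *on every sample space, the maximized log-likelihoods of the pieces that cannot be split are linearly independent.*

An exact imset must therefore be indexed by these *prime* pieces. For undirected graphs on $n$ nodes, the shortest data vector has $(1-o(1))\,2^{n(n-1)/2}$ coordinates, compared with $2^n-n-1$ for DAG models.

REMARK 1 The splitting rules are not new. For log-linear models see [10, 8, 14], for their use in collapsing tables see [2], and for the prime components of a graph see [15]. The rule for bidirected edges is a version of the removal of arrowheads in [5, 19]. The closest converse I know is that an undirected graph model has a rational maximum likelihood estimator only if it is decomposable [9]; general models with rational estimators are described in [12, 6]. Those results concern one model at a time.

Imsets indexed by sets of variables have been proposed for chain graphs [13] and for graphs with bidirected edges [11, 1]. They aim at describing the independence structure and at consistent scores. By Consequence 1 below, no such imset gives the exact likelihood of a model considered here unless it is a DAG model. $\triangle$

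## 2 Models and reductions

Throughout, $N$ is a set of $n$ variables, and $\mathsf X_N=\prod_{i\in N}\mathsf X_i$ is a fixed finite sample space with $|\mathsf X_i|\ge2$. The symbol $P$ denotes a probability measure on $\mathsf X_N$, which plays the role of the data. All models consist of strictly positive measures or kernels.

### 2.1 Complexes

A *complex* is a non-empty class $\mathcal K$ of subsets of $N$ closed under taking subsets. Its maximal members are its *facets*, and their union $V$ is its node set. The members contained in $A$ form the complex $\mathcal K[A]$. An undirected graph is identified with the complex of its complete sets.

The model of $\mathcal K$ consists of the measures $Q$ on $\mathsf X_V$ that are products of functions of $x_S$, $S\in\mathcal K$. Put
$$\ell_{\mathcal K}(P)=\sup_Q\sum_x P(x)\ln Q(x_V).$$
The *complete* complex of all subsets of $A$ is denoted by $A$. Thus $\ell_A$ is minus the entropy of the marginal on $A$, and $\ell_\emptyset=0$.

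A *decomposition* of $\mathcal K$ is a pair $A,A'$ of proper subsets of $V$ such that $A\cap A'\in\mathcal K$ and every facet lies in $A$ or in $A'$. In that case the marginal on $A$ and the conditional given $A$ vary independently, so
$$\ell_{\mathcal K}=\ell_{\mathcal K[A]}+\ell_{\mathcal K[A']}-\ell_{A\cap A'}.\tag{1}$$
A complex with $V\neq\emptyset$ is *prime* if it has no decomposition.

### 2.2 Regression blocks

A *block* $B$ has a node set $V\subseteq N$ divided into *responses* $D$ and *regressors* $W$. It has bidirected edges between responses and arrows from regressors to responses. The induced block on $Y\subseteq V$ is $B[Y]$. For $A\subseteq D$, the set of regressors with an arrow into $A$ is $pa(A)$.

The model of $B$ consists of the kernels $Q(x_D|x_W)$ such that, for every $A\subseteq D$,
$$Q(x_A|x_W)=\prod_C Q(x_C|x_{pa(C)}),$$
where $C$ runs over the connected components of $A$. This is the model of one component of a multivariate regression chain graph (type IV in [3]). Put $\ell_B(P)=\sup_Q\sum_xP(x)\ln Q(x_D|x_W)$.

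For a response $u$, let $cl(u)$ consist of $u$ and all nodes adjacent to it. Draw an *arc* $u\Rightarrow x$ if $u,x$ are adjacent responses and $cl(u)\not\subseteq cl(x)$. An element of $cl(u)\setminus cl(x)$ is a *witness* of the arc. A set $U\subseteq D$ is *closed* if no arc leaves it. In that case $B^U$ is the block with responses $D\setminus U$ and regressors $W\cup U$ in which each remaining response keeps its adjacent nodes.

LEMMA 1 The following identities hold:
$$\ell_B=\textstyle\sum_C\ell_{B[C\cup pa(C)]}\quad\text{over the components $C$ of $D$},\tag{2}$$
$$\ell_B=\ell_{B[U\cup W]}+\ell_{B^U}\quad\text{if $U$ is closed},\tag{3}$$
$$\ell_B=\ell_{\{i\}\cup pa(i)}-\ell_{pa(i)}\quad\text{if }D=\{i\}.\tag{4}$$

**Proof:** Only (3) is not immediate. For a connected $C\subseteq D\setminus U$, let $U(C)$ be the set of nodes of $U$ adjacent to $C$. Since $U$ is closed, $U(C)$ is a union of components of $U$, and $pa(U(C))\subseteq pa(C)$. For the same reason, distinct components $C$ of a set $A'\subseteq D\setminus U$ have disjoint sets $U(C)$. The components of $A'\cup U$ are therefore the sets $C\cup U(C)$ and the remaining components of $U$.

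Let $Q$ be in the model of $B$. Its marginal on $U$ is in the model of $B[U\cup W]$. Dividing its factorization for $A'\cup U$ by that for $U$ shows that its conditional given $U$ is in the model of $B^U$.

Conversely, multiply any two kernels from these two models. The marginal on $A'\cup U$ factorizes over the components just listed. If $A\setminus U=A'$, summing over $U\setminus A$ gives the required factorization for $A$, because $C\cup(U(C)\cap A)$ is connected and has parents $pa(C)$. So the two factors vary independently. $\square$

A block is *prime* if $|D|\ge2$, $pa(D)=W$, and every response can be reached from every other along arcs. An example is $1\to2\leftrightarrow3\leftarrow4$.

### 2.3 Block-recursive models

Let $D_1,\dots,D_k$ be a partition of $N$, and let $W_j\subseteq D_1\cup\dots\cup D_{j-1}$. A *block-recursive model* $M$ consists of the products $\prod_jQ_j(x_{D_j}|x_{W_j})$, where each $Q_j$ ranges over one of the following:

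- the model of a block with responses $D_j$ and regressors $W_j$;
- the conditionals of the model of a complex $\mathcal K$ on $D_j\cup W_j$ with $W_j\in\mathcal K$.

All models named in the opening paragraph are of this form; for LWF chain graphs see [7].

The maximized log-likelihood of $M$ for a database of length $d$ with empirical measure $P$ is $d\cdot\ell_M(P)$, where $\ell_M$ is a sum of terms $\ell_B$ and $\ell_{\mathcal K}-\ell_{W_j}$. Let $\Pi$ be the set of all prime complexes and prime blocks with nodes in $N$. Repeated use of (1)–(4) gives integers $w_M(\pi)$ with
$$\ell_M=\sum_{\pi\in\Pi}w_M(\pi)\,\ell_\pi .\tag{5}$$

THEOREM 1 For every sample space $\mathsf X_N$, the functions $\ell_\pi$, $\pi\in\Pi$, are linearly independent on the set of strictly positive probability measures.

## 3 Rare events

In general there is no explicit formula for $\ell_\pi$. The proof uses binary data in which the value 1 is rare, where the likelihood equations can be solved order by order.

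### 3.1 Passage to binary variables

LEMMA 2 Fix maps of each $\mathsf X_i$ onto a set $\mathsf X'_i$. Given a positive $P'$ on $\mathsf X'_N$, let $P$ be obtained by spreading each value uniformly over its fibre, independently for different variables. Then, for every complex or block $\pi$,
$$\ell_\pi(P)=\ell_\pi(P')-\sum_i \mathsf E_{P'}\ln|\text{fibre of }x'_i|,$$
where $i$ runs over $V$ for a complex and over $D$ for a block.

**Proof:** For a complex, the maximizer is the unique member of the model with the observed marginals on the facets [14]. Spreading preserves this property.

For a block, spreading a kernel gives the inequality $\ge$. Conversely, take a kernel $Q$ in the model on $\mathsf X_N$, and choose one point in each fibre of each regressor. Restricting $Q$ to these points and merging the fibres of the responses gives a member of the model on $\mathsf X'_N$. Average over independent uniform choices of the points, and use the concavity of $\ln$ within the fibres of the responses. This gives $\le$. $\square$

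In Sections 3.2–3.4 all variables are binary. A configuration is identified with the set of variables taking the value 1.

### 3.2 Prime complexes

Use the moments $\mu_S=P(x_i=1\text{ for all }i\in S)$, $S\ne\emptyset$, as coordinates, and put $\mu_\emptyset=1$. The function $\ell_{\mathcal K}$ is analytic and depends only on the $\mu_S$ with $S\in\mathcal K$.

LEMMA 3 If $\mathcal K$ is prime with facets $F_1,\dots,F_m$, then $\partial^m\ell_{\mathcal K}/\partial\mu_{F_1}\cdots\partial\mu_{F_m}$ is not identically zero.

**Proof:** For $m=1$ this follows from the strict concavity of entropy. Let $m\ge2$ and $F=F_1$. Then $F\neq V$, and primality gives $|F|\geq2$.

**I.** The fitted measure has the form $Q(X)=\prod_{S\in\mathcal K[X]}\omega_S$. Legendre duality gives $\partial\ell_{\mathcal K}/\partial\mu_F=\ln\omega_F$.

Introduce variables $\rho_i$, write $\rho^X=\prod_{i\in X}\rho_i$, and substitute $\mu_S=\rho^Sg_S$ and $Q(X)=\rho^Xy_X$. By Möbius inversion,
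$$\ln\omega_F=\sum_{T\subseteq F}(-1)^{|F\setminus T|}\ln y_T .$$
Moreover, each $y_X$ is a Laurent monomial in the $y_S$ with $S\in\mathcal K[X]$. In the monomial $y_V$, every facet has exponent one.

The likelihood equations become
$$g_S=y_S+\sum_{S\subsetneq X\subseteq V}\rho^{X\setminus S}y_X,\qquad S\in\mathcal K.\tag{6}$$
By the implicit function theorem they have an analytic solution near $\rho=0$, $g\equiv1$, and $y_S=g_S$ at $\rho=0$. For small positive $\rho$, this solution gives the fitted measure.

Write $[U]f$ for the coefficient of $\rho^U$ in $f$; it is a function of $g$. For $S\in\mathcal K$, the coefficients $[U]y_S$ and $[U]\ln y_S$ depend only on the $g_T$ with $T\subseteq S\cup U$. Indeed, if $\rho_i=0$ outside $U$, the equations (6) indexed by subsets of $S\cup U$ form a closed system.

**II.** Call a function of $g$ *negligible* if it is annihilated by $\partial^{m-1}/\partial g_{F_2}\cdots\partial g_{F_m}$. Primality is used in the following form.

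$(*)$ Let $\emptyset\ne U\subseteq V\setminus F$, and let $S\in\mathcal K$ be disjoint from $U$ with $S\cup U\ne V$. A function that involves $g_T$ only for $T\subseteq S\cup U$ and for $T\subseteq V\setminus U$ is negligible.

Indeed, the pair $S\cup U$, $V\setminus U$ is not a decomposition, so some facet lies in neither set. That facet differs from $F$.

**III.** Put $Z=V\setminus F$. We compute $[Z]\ln\omega_F$ up to negligible terms.

Let $T\subsetneq F$ and $v\in F\setminus T$. The node $v$ lies in a second facet, since otherwise $F$, $V\setminus\{v\}$ would be a decomposition. As $[Z]\ln y_T$ involves no set containing $v$, it is negligible.

Next, $[Z]\ln y_F$ equals $[Z]y_F/g_F$ plus multiples of products $g_F^{-j}\prod_{i\le j}[U_i]y_F$. Here $U_1,\dots,U_j$ is a partition of $Z$ with $j\ge2$. These products are negligible by $(*)$ with $U=U_1$ and $S=F$.

Finally, (6) gives
$$[Z]y_F=-\sum_{F\subsetneq X\subseteq V}[V\setminus X]\,y_X .$$
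Let $X\ne V$. Then $[V\setminus X]y_X$ is a sum of terms $h\cdot\prod_i[U_i]y_{S_i}$, where the $U_i$ partition $V\setminus X$, the $S_i$ belong to $\mathcal K[X]$, and $h$ involves only subsets of $X$. Since $X$ properly contains a facet, $S_1\neq X$. Thus $(*)$ applies with $U=U_1$ and $S=S_1$.

Only the term $-y_V|_{\rho=0}/g_F$ is left. This monomial contains each of $g_{F_2},\dots,g_{F_m}$ with exponent one, so it is not negligible. $\square$

REMARK 2 The idea comes from low-density expansions in statistical mechanics, where Legendre transforms remove reducible diagrams [16]. The surviving monomial is a Kirkwood superposition product. $\triangle$

### 3.3 The limit of a regression block

Given a block $B$, call $X\subseteq V$ *free* if either $X\subseteq W$, or $X\cap D$ is connected and $X\cap W\subseteq pa(X\cap D)$. Otherwise call $X$ *constrained*. Three facts follow from this definition.

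- A subset of $Y$ is free in $B[Y]$ iff it is free in $B$.
- A pair containing a response is free iff its nodes are adjacent.
- Every maximal constrained set contains $W$.

Take indeterminates $z_T$, $\emptyset\ne T\subseteq N$. Define rational functions $r_X=r^B_X$ recursively by $r_\emptyset=1$ and
$$\sum_{T\subseteq X}(-1)^{|X\setminus T|}r_T=0\qquad\text{for free }X\ne\emptyset,\tag{7}$$
$$\prod_{T\subseteq X}r_T^{(-1)^{|X\setminus T|}}=z_X\qquad\text{for constrained }X.\tag{8}$$
By induction, $r_X$ is regular at $z\equiv1$ with value 1. It involves $z_T$ only for constrained $T\subseteq X$.

Put $p_X=\prod_{\emptyset\ne T\subseteq X}z_T$. For a number $\rho>0$, let $P_{\rho,z}(X)$ be proportional to $\rho^{|X|}p_X$, $X\subseteq N$. Extend each $\ell_\pi$ to unnormalized positive measures by its defining formula.

LEMMA 4 For every complex or block $\pi$ there are an integer $k$ and a function $\Phi_\pi(\rho,z)$, analytic near $(0,1)$, with the following properties.

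**(i)** For each small $\rho>0$, and for $z$ in a neighbourhood of 1 that may depend on $\rho$, the derivative $\partial\ell_\pi/\partial P(N)$ at $P_{\rho,z}$ exists and equals $\Phi_\pi(\rho,z)+k\ln\rho$.

**(ii)** For a complex, $\Phi_\pi(0,z)$ is a linear form in the $\ln z_T$. For a block, it is such a form minus $\ln r_V$.

**Proof:** When the maximizer is unique, the derivative is the logarithm of its value at the configuration of all ones. For a complex, the claim follows from Step I above, whose equations do not require primality. Take all $\rho_i=\rho$ and note that $g_S=p_S+O(\rho)$.

For a block, use the parameters of [4, 3]. Given $A\subseteq D$ and $Z\subseteq W$, let $\rho^{|A|}y_{A\cup Z}$ be the probability that all responses in $A$ equal 1 when the regressors have configuration $Z$. By inclusion and exclusion, $Q(A|Z)=\rho^{|A|}f_{A\cup Z}$, where
$$f_{A\cup Z}=\sum_{A\subseteq A'\subseteq D}(-\rho)^{|A'\setminus A|}y_{A'\cup Z}.$$
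The model states that $y_X=\prod_Cy_{X\cap(C\cup pa(C))}$, over the components $C$ of $X\cap D$. So the $y_Y$ with $Y$ free and meeting $D$ are coordinates on the model.

The marginal of $P_{\rho,z}$ on $V$ is proportional to $\rho^{|X|}\tilde p_X$, with polynomials $\tilde p_X=p_X+O(\rho)$. Differentiate $\sum_X\rho^{|X|}\tilde p_X\ln f_X$ with respect to $y_Y$ and divide by $\rho^{|Y|}$. The likelihood equations are
$$\sum_{A'\cup Z\,\supseteq\,Y}\rho^{|A'\cup Z|-|Y|}\,\frac{\partial y_{A'\cup Z}}{\partial y_Y}\sum_{A\subseteq A'}(-1)^{|A'\setminus A|}\frac{\tilde p_{A\cup Z}}{f_{A\cup Z}}=0 .$$
At $\rho=0$ they reduce to
$$\sum_{A\subseteq Y\cap D}(-1)^{|A|}\,\frac{p_{A\cup Z}}{y_{A\cup Z}}=0,\qquad Z=Y\cap W.\tag{9}$$
For $z\equiv1$, this system has the solution $y\equiv1$, where its Jacobian is triangular and invertible. Hence there is a locally unique analytic solution $y(\rho,z)$.

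The measure $P_{\rho,1}$ is a product measure. Its kernel belongs to the model and has coordinates near 1 when $\rho$ is small. For fixed $\rho$ and $z\to1$, all maximizers converge to this kernel by Gibbs' inequality. So they coincide with $y(\rho,z)$ for $z$ close to 1. This proves (i) with $\Phi_B=\ln y_V$.

For (ii), it suffices to check that the numbers $p_X/(p_{X\cap W}\,y_X)$ at $\rho=0$ satisfy (7) and (8). They equal 1 for $X\subseteq W$. For the other free sets, (7) follows from (9), because removing regressors leaves a set free.

Let $X$ be constrained. For $T\subseteq X$, the quantity $p_{T\cap W}\,y_T$ is a product of functions of $T\cap W$ and of the sets $T\cap(C\cup pa(C))$, where $C$ runs over the components of $X\cap D$. Each of these functions ignores some node of $X$. Their alternating products therefore equal 1, which gives (8). $\square$

OBSERVATION 1

**(a)** Setting $z_T=1$ for all $T\not\subseteq Y$ turns $r_V$ into $r_Y$.

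**(b)** Setting all indeterminates except $z_T$ to 1 turns $r_V$ into $z_T$ if $T$ is constrained, and into 1 otherwise.

**(c)** Let $V$ be free and let $S$ be a maximal constrained set. Then neither $r_S/z_S$ nor $r_V-r_S$ involves $z_S$.

**Proof:** In (a), the functions $r_{X\cap Y}$ solve the specialized recursion. In (b), for constrained $T$, the solution is $z_T$ for $X\supseteq T$ and 1 otherwise.

The first claim in (c) follows from (8). For the second, let $b_X$ be the left side of (7). Then $r_V=1+\sum b_X$ over the constrained sets $X$. Only $b_S$ involves $z_S$, and it does so only through its term $r_S$. $\square$

### 3.4 Recovery of a block

The aim now is to show that one irreducible factor of $r_V$ identifies a prime block. For $W\subseteq R\subseteq V$, let $E(B,R)$ be the set of responses from which $V\setminus R$ can be reached along arcs. It includes $V\setminus R$ itself.

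LEMMA 5 Let $B,B'$ be blocks on the same node set $V$, and let $R\subseteq V$ contain the regressors of both. Suppose that $\varphi=r^B_V/r^{B'}_V$ involves $z_T$ only for $T\subseteq R$. Then $E(B,R)=E(B',R)$, and each node of this set has the same adjacent nodes in $B$ and $B'$.

**Proof:** Use induction on $|V|$. By Observation 1(a), the hypothesis passes to $B[Y]$, $B'[Y]$ and $R\cap Y$ for every $Y\subseteq V$.

We may assume that $R$ is minimal among the sets satisfying the hypothesis. Indeed, suppose the conclusion holds for $R_0\subseteq R$. It determines the arcs inside $E(B,R_0)$, and this set contains every path of arcs ending in $V\setminus R$. So the conclusion holds for $R$.

If $R=V$ there is nothing to prove, so let $R\ne V$. By Observation 1(b), the two blocks agree on the freeness of every set not contained in $R$. In particular, they agree on $V$.

**I.** Suppose $V$ is constrained. Let $x\in V\setminus R$, and let $C$ be its component among the responses of $B$. Then $Y=C\cup pa(C)$ is the largest free set containing $x$. So $B'$ yields the same set $Y$, and $Y\neq V$. In either block, $Y$ contains all nodes adjacent to the component of $x$. The induction hypothesis for $Y$ thus proves the claim within that component. These components cover $E(B,R)$ and $E(B',R)$.

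**II.** Suppose $V$ is free. Let $S_1,\dots,S_k$, $k\geq0$, be the maximal constrained sets not contained in $R$. They are the same for both blocks.

Since $\varphi$ does not involve $z_{S_i}$, we can compare the coefficients of $z_{S_i}$ in $r^B_V=\varphi\, r^{B'}_V$. By Observation 1(c),
$$\varphi=r^B_{S_i}/r^{B'}_{S_i}.\tag{10}$$
Thus $R\cap S_i$ also satisfies the hypothesis, and minimality gives $R\subseteq S_i$.

We claim that
$$E(B,R)=(V\setminus R)\cup\bigcup_iE(B[S_i],R).\tag{11}$$
The inclusion $\supseteq$ holds because the arcs of an induced block are arcs of $B$. For the converse, let $u\Rightarrow x$ have witness $t$, with $x$ in the right side. It suffices to show that $u$ is in the right side, and we may assume $u\in R$. There are three cases.

- If $x\notin R$, the constrained pair $\{t,x\}$ lies in some $S_i$. The arc is then present in $B[S_i]$.
- If $x\in R$ and $t\notin R$, then $t$ is a response and $u\Rightarrow t$ with witness $x$. The first case applies.
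- If $x,t\in R$, the arc is present in every $B[S_i]$. This includes one with $x\in E(B[S_i],R)$.

This proves (11), and the same formula holds for $B'$. The induction hypothesis for the sets $S_i$ now gives $E(B,R)=E(B',R)$. It also shows that a node of this set lying in $R$ has the same adjacent nodes within $R$ in both blocks. All the remaining pairs are not contained in $R$, so the blocks agree on them. $\square$

LEMMA 6 For each prime block $B$, the numerator of $r^B_V$ in lowest terms has a simple irreducible factor $f_B$ that involves at least two indeterminates and has the following property. If $B'\neq B$ is a prime block whose node set $V'$ satisfies $|V'|\le|V|$, then $f_B$ divides neither the numerator nor the denominator of $r^{B'}_{V'}$.

**Proof:** The set $V$ is free. No response is adjacent to all other nodes, because no arc could enter it. So the maximal constrained sets $S_1,\dots,S_k$ cover $V$, and $k\ge2$.

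By Observation 1(c),
$$r_V=a_0+\sum_{i=1}^ka_iz_{S_i},\qquad a_i=r_{S_i}/z_{S_i}\ne0\quad(i\geq 1),$$
where no $a_i$ involves any $z_{S_j}$. Hence exactly one irreducible factor $f_B$ of the numerator involves these indeterminates. It is simple and involves all of them.

Call a polynomial *global* if the index sets of its indeterminates cover $V$. Then $f_B$ is global, and no other factor of $r_V$ is. Indeed, by (7), a factor of the denominator divides the denominator of some $r_T$ with $T\subsetneq V$. Any other factor of the numerator divides the coefficient of $z_{S_1}$, and hence divides the numerator of $a_1$.

Suppose that $f_B$ occurs in $r^{B'}_{V'}$. Then $V'=V$, and $f_{B'}$ is a constant multiple of $f_B$. The maximal constrained sets are the maximal index sets in this polynomial, so they are the same for both blocks.

The ratio $r^B_V/r^{B'}_V$ does not involve $z_{S_1}$. As in (10), it equals $r^B_{S_1}/r^{B'}_{S_1}$. So Lemma 5 applies with $R=S_1\neq V$. By primality, $E(B,R)$ and $E(B',R)$ are the full sets of responses. Hence $B=B'$. $\square$

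### 3.5 Proof of Theorem 1

Suppose $\sum_\pi c_\pi\ell_\pi=0$. By Lemma 2, the same sum on the binary sample space is a linear function of the one-dimensional marginals.

**I.** Differentiate with respect to $P(N)$ and apply Lemma 4. For each small $\rho>0$, the function $\sum_\pi c_\pi\Phi_\pi(\rho,z)$ is constant in $z$ near $z\equiv1$. By analyticity, it is constant in $z$ on a neighbourhood that does not depend on $\rho$. Letting $\rho\to0$ shows that
$$\sum_Bc_B\ln r^B_{V(B)},$$
summed over the prime blocks, is an affine function of the $\ln z_T$.

Suppose some $c_B$ is non-zero, and choose such a $B$ with the most nodes. Differentiate with respect to an indeterminate occurring in $f_B$. This gives an identity of rational functions. By Lemma 6, the term $c_B\,\partial f_B/f_B$ is the only one with a pole along $f_B=0$, which is impossible. So all $c_B$ vanish.

**II.** Suppose $c_{\mathcal K}\ne0$ for a prime complex with at least two nodes, and choose $\mathcal K$ maximal by inclusion. Apply the mixed derivative of Lemma 3. Every other complex in the relation lacks a facet of $\mathcal K$, so its term is annihilated. Functions of one-dimensional marginals are annihilated too, because the facets of $\mathcal K$ have at least two elements. Lemma 3 gives $c_{\mathcal K}=0$, a contradiction.

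Only the entropies of single variables remain, and they are linearly independent. $\square$

## 4 Prime imsets and learning

### 4.1 Prime imsets

By Theorem 1, the coefficients in (5) do not depend on how $M$ is presented or on the order of the reductions. Define the *prime imset* of $M$ as the integer vector $u_M=\delta_N-w_M$ on $\Pi$. Here $\delta_\pi$ is the indicator of $\pi$. The deviance of $M$ is then
$$\mathrm{dev}_M=2d\sum_{\pi\in\Pi}u_M(\pi)\,\ell_\pi(P).$$

CONSEQUENCE 1 For block-recursive models the following statements hold.

**(i)** $\sum_Mc_M\,\mathrm{dev}_M=0$ for all databases iff $\sum_Mc_Mu_M=0$. Thus every linear identity between deviances follows from (1)–(4).

**(ii)** $u_M=u_{M'}$ iff $M=M'$.

**(iii)** $u_M$ has at most $2n+1$ non-zero values.

**(iv)** $\ell_M$ is a linear combination of marginal entropies iff $M$ is a DAG model. In that case $u_M$ is the standard imset with its value at $\emptyset$ omitted.

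**Proof:** Empirical measures are dense, and the convex functions $\ell_\pi$ are continuous at positive measures. So (i) follows from Theorem 1. For (ii), note that a positive $P$ belongs to $M$ iff $\ell_M(P)=\ell_N(P)$.

For (iii), regard $\ell_{\mathcal K}-\ell_W$ as a term with responses $V\setminus W$. A decomposition with $W\subseteq A$ splits it into
$$(\ell_{\mathcal K[A]}-\ell_W)+(\ell_{\mathcal K[A']}-\ell_{A\cap A'}).$$
This step divides the responses among the new terms, and so do (2) and (3). A term without responses vanishes. Hence at most $n$ terms are left, each with at most two primes.

For (iv), observe that primes other than complete complexes enter these terms only with a positive sign. By Theorem 1, $\ell_M$ is a combination of entropies iff none of them occurs. The reductions then express $M$ as a recursive product of unrestricted kernels, which is a DAG model. Conversely, a DAG model has $w_M=\sum_i(\delta_{\{i\}\cup pa(i)}-\delta_{pa(i)})$, with $\delta_\emptyset$ omitted. $\square$

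### 4.2 The shortest data vector

The dimensions of the models also satisfy (1)–(4), since these rules come from independently varying factors. Therefore
$$\mathsf{BIC}(M,\mathbf D)=t_{\mathbf D}(N)-\langle t_{\mathbf D},u_M\rangle,\qquad t_{\mathbf D}(\pi)=d\,\ell_\pi(P)-\tfrac12\ln d\cdot\dim\pi ,$$
and similarly for AIC and the maximized log-likelihood. The next result shows that this representation cannot be shortened, even at the price of an error $o(d)$.

Call a criterion $\mathcal Q$ *likelihood-based* if $\mathcal Q(M,\mathbf D)/d\to\ell_M(P)$ whenever $d\to\infty$ and the empirical measures tend to a positive $P$. This includes AIC, BIC and the logarithm of the marginal likelihood under priors of full support.

CONSEQUENCE 2 Suppose that a likelihood-based criterion has the form
$$\mathcal Q(M,\mathbf D)=s(\mathbf D)-\langle t_{\mathbf D},v_M\rangle,\qquad v_M\in\mathbb R^m,$$
on a class of block-recursive models, with arbitrary $s$ and $t$. Then $u_M$ is an affine function of $v_M$.

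For undirected graphs, and for LWF chain graphs, this implies $m\ge a_n$. Here $a_n$ is the number of prime undirected graphs on subsets of $N$ with at least two elements. The bound is attained for AIC and BIC, and
$$a_n=(1-o(1))\,2^{n(n-1)/2}.$$
For bidirected graphs, $m\ge(1-o(1))\,2^{n(n-1)/2}$ as well.

**Proof:** Let $\sum c_M=0$ and $\sum c_Mv_M=0$. Then $\sum c_M\mathcal Q(M,\mathbf D)=0$ for all data. Passing to the limit gives $\sum c_M\ell_M=0$, and so $\sum c_Mu_M=0$. This proves the first claim.

For LWF chain graphs, $w_M$ is supported on prime graphs. For each $i\in N$, its values on the primes containing $i$ sum to 1. These equations determine the values on single nodes, so the affine dimension of the imsets is at most $a_n$.

Conversely, extend a prime graph $H$ on $A$, $|A|\geq2$, by isolated nodes. Its vector $w$ differs from that of the edgeless graph by $\delta_H-\sum_{i\in A}\delta_{\{i\}}$. These $a_n$ differences are linearly independent. In particular, $a_n<2^{n(n-1)/2}$.

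A uniformly random graph on $N$ has the following properties with probability tending to one.

- Any two nodes have more than $n/5$ common neighbours.
- No complete set has $n/5$ or more nodes.
- No set $cl(u)$ contains another.

Such a graph is prime as a complex. It is also prime as a block without regressors. This gives both asymptotic claims. $\square$

### 4.3 Coincidences and collapsibility

The maximal prime induced subgraphs of an undirected graph $G$ can be arranged in a junction tree whose separators are complete sets properly contained in them [15]. The vector $w_G$ counts these subgraphs positively and the separators negatively. For a line $e$ of $G$, let $G_e$ be the union of the maximal prime subgraphs containing $e$. Whittaker's phenomenon can now be described completely.

CONSEQUENCE 3 The deviance difference for removing $e$ from $G$ equals that for removing $e'$ from $G'$, for all databases, iff $e=e'$ and $G_e=G'_{e'}$.

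**Proof:** The prime subgraphs containing $e$ form a subtree of the junction tree. The separators outside this subtree do not contain $e$, so they remain complete in $G-e$. By (1), the deviance difference equals the one computed in $G_e$. This proves sufficiency.

Conversely, by Consequence 1 the deviance difference determines $w_G-w_{G-e}$. For a pair $f$, the sum of $w_G(\pi)$ over the primes having $f$ as a line is 1 if $f$ is a line of $G$, and 0 otherwise. This identifies $e$. The primes that have $e$ as a line and a positive coefficient in $w_G-w_{G-e}$ then identify $G_e$. $\square$

CONSEQUENCE 4 A statistic $\sum c_M\,\mathrm{dev}_M$ can be computed from the marginal table on $A$ iff $\sum c_Mu_M$ vanishes on all primes whose node sets are not contained in $A$.

**Proof:** Sufficiency is clear. For necessity, replace $P$ by the product of its marginal on $A$ and a uniform measure. This does not change the statistic. By Lemma 2, with one-point sets $\mathsf X'_i$ outside $A$, it replaces each $\ell_\pi$ by $\ell_{\pi[A]}$ plus a constant.

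After reductions, the statistic divided by $2d$ is thus a combination of primes inside $A$, plus a constant. The constant is zero, because every $\ell_\pi(P)$ tends to zero as $P$ tends to a point mass. Apply Theorem 1. $\square$

For log-linear models, non-linear identities valid on all sample spaces are excluded too.

CONSEQUENCE 5 Let $k$ be the number of prime complexes, and let $|\mathsf X_i|=2^k$ for all $i$. Then the vectors $(\ell_{\mathcal K}(P))_{\mathcal K\text{ prime}}$ fill a set with non-empty interior in $\mathbb R^k$.

**Proof:** Let $L$ denote this map for binary variables. No non-trivial combination of its coordinates is constant, by Theorem 1 and the limit at a point mass. Hence the images of its differentials at suitable points $P_1,\dots,P_k$ together span $\mathbb R^k$.

The fitted measure for a product of data measures is the product of the fitted measures, since the latter lies in the model and has the right marginals. So the value at $P_1\otimes\dots\otimes P_k$ is $\sum_jL(P_j)$. This sum is a submersion at the chosen point. $\square$

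REMARK 3 The classification is proved for discrete block-recursive models only. I have not obtained it for Gaussian models. Nor have I obtained it for general ancestral graphs, in which nodes connected by bidirected edges may also be joined by a directed path. The lower bound in Consequence 2 does apply to discrete ancestral graph models, and to the class of all conditional independence structures, because both contain the bidirected graph models.

The bound concerns likelihood-based criteria. It leaves room for short linear criteria that are consistent without following the likelihood, such as those studied in [11, 1]. $\triangle$
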